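\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\LS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{Exact recovery exponents of random collocation sites\\ for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra and Khan analysed consistent physics-informed neural networks (PINNs) for the heat equation on the cube, with sources in the unit ball of $B^\theta_{2,\infty}(0,1;B^s_{p,\infty})$ sampled on tensor grids. We determine how far the recovery rate can be improved by the random space-time sites that PINNs normally use. For $d\ge2$, $s>d/p$, $\theta>1/2$, $p\ge 2d/(d+2)$ and $p>1$, we find the exact exponent of the worst-case error from $m$ independent uniform sites. It always exceeds the exponent of tensor grids. It falls short of the exponent of the best sites precisely when $p<2$ and $\theta>s/d-1/p+1/2$. In that range random sites lose a power of $m$, whichever loss function, network or optimizer is used. The lower bound also covers bounded sampling densities and Latin hypercubes. We also find the exact exponent for boundary data with $L^2$-based Besov smoothness. There random sites lose a power of $m$ for an open set of parameters in every dimension $d\ge2$ except $d=3$.
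\end{abstract}

\section{Introduction}
A collocation method sees the data of a partial differential equation only at finitely many sites. Its accuracy is limited by what these values determine, before any question of approximation or training arises. For physics-informed neural networks (PINNs) the sites are usually drawn at random in the space-time cylinder, independently or as a Latin hypercube \cite{RPK}. We show that on natural parabolic model classes this choice costs a power of the number of sites, and we compute that power.

Let $\Omega=(0,1)^d$ with $d\ge2$, $\Omega_T=\Omega\times(0,1)$ and $\Sigma=\partial\Omega\times(0,1)$. The model is
\begin{equation}\label{pde}
u_t-\Delta u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\Sigma,\qquad u(\cdot,0)=u_0\ \text{ in }\Omega .
\end{equation}
The task is to recover $u$ from exact point values of $f$, $g$ and $u_0$.

\subsection{Literature survey}
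Bonito, DeVore, Petrova and Siegel \cite{BDPS} introduced consistent PINNs for elliptic problems, with the optimal recovery rate as the benchmark. Mishra and Khan \cite{MK} carried this programme over to \eqref{pde}. They take $f$ in the unit ball of $B^\theta_{2,\infty}(0,1;B^s_{p,\infty}(\Omega))$ with $p\ge 2d/(d+2)$, and sample it at $\tilde m$ positions and $\hat m$ times. The first version of \cite{MK} states the error as the product $\tilde m^{-s/d}\hat m^{-\theta}$. On such a grid the error is in fact at least of the order of the sum of the two factors (Proposition~\ref{bench}), and the interpolation estimate in the later version is a sum. Sparse grids are the classical remedy \cite{DTU,BDSU}. The sharp logarithms for recovery of mixed Sobolev classes $W^r_p$ in $L^p$, for $1<p<\infty$ and $r>\max\{1/p,1/2\}$, were found recently \cite{KNU,D2}.

Independent uniform sites are known to be optimal up to logarithms in many settings. For isotropic Sobolev classes on convex domains and errors in $L^q$ this is due to Krieg and Sonnleitner \cite{KS}. For $L^2$ recovery with mixed smoothness see Krieg and Ullrich \cite{KU} and K\"ammerer, Ullrich and Volkmer \cite{KUV}. D\~ung \cite{D1} treats least squares at such sites beyond $L^2$. Krieg, Novak and Sonnleitner \cite{KNS} point out that the power of independent sites for mixed smoothness is far from understood in general. Rates for the heat equation with random sites and a noisy source are studied in \cite{ZCT}.

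Polynomial losses are known for other kinds of information, such as rank-1 lattices \cite{BKUV} and Gaussian measurements of ellipsoids whose semi-axes are not square summable \cite{HKNPU}. We are not aware of an earlier Besov class on the cube for which independent uniform sites were shown to lose a power of $m$.

\subsection{Principal contributions}
Put
\begin{equation}\label{par}
\alpha=\frac sd,\quad b=\alpha-\frac1p,\quad \kappa=\Big(\frac1p-\frac12\Big)_+,\quad
\lambda=(\alpha-\theta)_+,\quad \omega=\frac{b\lambda}{\theta},\quad \rho^*=\min\{\alpha,\theta\}.
\end{equation}
Assume $s>d/p$, $\theta>1/2$, $p\ge2d/(d+2)$ and $p>1$. The best $m$ sites recover $f$ in $L^2(0,1;H^{-1}(\Omega))$ with error $m^{-\rho^*+o(1)}$. Our main result, Theorem~\ref{main}, is that with probability tending to one, $m$ independent uniform sites give the error $m^{-\rho+o(1)}$, where
\begin{equation}\label{rho}
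\rho=\begin{cases}
\rho^*, & \lambda\ge\kappa,\\[1mm]
\displaystyle\theta\,\frac{\alpha-\omega}{\theta+\kappa-\omega}\ <\ \rho^*, & \lambda<\kappa .
\end{cases}
\end{equation}
The second case means $p<2$ and $\theta>s/d-1/p+1/2$. For example, let $d=3$, $p=6/5$, $s=3$ and $\theta=1$. Tensor grids cannot beat the exponent $1/2$, random sites have exponent $3/4$, and the best sites have exponent $1$.

The lower bound holds for every reconstruction method, and also for bounded densities, Latin hypercubes and jittered grids. When $\lambda<\kappa$, deterministic sites whose positions in $\Omega$ are $cm^{-1/d}$-separated lose a power as well (Theorem~\ref{sep}). Theorems~\ref{bdry} and~\ref{sol} give the exact exponents of independent sites for $g$ and for $u$. All errors are worst-case errors over the model class after the sites have been drawn. We make no claim about the expected error for one fixed source.

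The loss comes from the difference between the exponent $2$ in time and the exponent $p$ in space. A source of unit height that acts for a short time $\tau$ has norm $\tau^{1/2}$ and meets about $m\tau$ sites. If these sites have well separated positions, a stationary source on a fraction $\tau$ of $\Omega$ reproduces the same readings. Its norm $\tau^{1/p}$ is much smaller. When $0<\lambda<\kappa$, a second correction makes the concealment cheaper still, and this produces the term $\omega$ in \eqref{rho}. The upper bound shows that no further improvement is possible.

\subsection{Outline of paper}
Section~\ref{s2} fixes the model classes and the random sites. Section~\ref{s3} collects the approximation tools. Section~\ref{s4} proves the recovery rates, and Section~\ref{s5} draws the consequences for discrete losses. Section~\ref{s6} concludes. Two probabilistic lemmas are proved in the appendix.

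\section{Function spaces and numerical framework}\label{s2}
\subsection{Function spaces}
We write $L^2E$ for $L^2(0,1;E(\Omega))$ and $U(E)$ for the unit ball of $E$. The solution and trace spaces are
\[
V=\{u\in L^2H^1:\ u_t\in L^2H^{-1}\},\qquad
H^{1/2,1/4}(\Sigma)=L^2(0,1;H^{1/2}(\partial\Omega))\cap H^{1/4}(0,1;L^2(\partial\Omega)).
\]
The solution of \eqref{pde} satisfies
\begin{equation}\label{stab}
\|u\|_V\lesssim\|f\|_{L^2H^{-1}}+\|g\|_{H^{1/2,1/4}(\Sigma)}+\|u_0\|_{L^2(\Omega)},
\end{equation}
and the reverse inequality holds when two of the three data vanish; see \cite{LM} and \cite[Section~2]{MK}. Following the choice made at the end of \cite[Section~4]{MK}, we use throughout the model classes
\begin{equation}\label{classes}
\begin{aligned}
\F&=U(\B),\quad \B=B^\theta_{2,\infty}(0,1;B^s_{p,\infty}(\Omega)), && s>\tfrac dp,\quad\theta>\tfrac12,\quad \tfrac{2d}{d+2}\le p\le\infty,\quad p>1,\\
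\G&=\operatorname{Tr}U\big(B^{\bar\theta}_{2,\infty}(0,1;B^{\bar s}_{2,\infty}(\Omega))\big), && \bar s>\tfrac d2,\quad\bar\theta>\tfrac12,\\
\M&=U(B^{\check s}_{2,\infty}(\Omega)), && \check s>\tfrac d2 .
\end{aligned}
\end{equation}
Their elements are continuous, and $L^{\min\{p,2\}}(\Omega)$ embeds in $H^{-1}(\Omega)$. Let $\U$ be the set of solutions with data in $\F\times\G\times\M$.

Fix an integer $r$ larger than all the smoothness indices. The interpolation inequality for Besov norms, applied in $x$ and then in $t$, gives for $0<v,h\le1$
\begin{equation}\label{scale}
\|\varphi\|_\B\lesssim v^{-\alpha}h^{-\theta}\max_{|\beta|\le r,\ j\le r}\ v^{|\beta|/d}h^{j}\,\|\partial_x^\beta\partial_t^j\varphi\|_{L^2L^p}.
\end{equation}

\subsection{Numerical framework of random collocation}
For a finite set of sites $\X$ and a norm $X$, the recovery error is
\[
R(\F,\X)_X=\inf_{\mathcal A}\ \sup_{f\in\F}\|f-\mathcal A(f|_\X)\|_X,
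\]
where $\mathcal A$ ranges over all maps. Since $\F$ is convex and symmetric, this is equivalent within a factor $2$ to
\begin{equation}\label{null}
\sup\{\|f\|_X:\ f\in\F,\ f|_\X=0\}.
\end{equation}
Let $R^*_m(\F)_X$ be the infimum of $R(\F,\X)_X$ over sets of at most $m$ sites. We use the same notation for the other classes.

``With high probability'' means with probability tending to one as $m\to\infty$. An error \emph{has exponent} $\rho$ if, for every $\eps>0$, it lies between $m^{-\rho-\eps}$ and $m^{-\rho+\eps}$ with high probability (or for all large $m$, if it is not random). We write $\ell=\log m$.

The upper bounds concern independent uniform sites. The lower bounds need less. We call a random set $\X\subset\Omega_T$ of at most $m$ sites \emph{diffuse} if, for a constant $\Lambda$ independent of $m$, all $k\ge1$ and all measurable $F\ge0$,
\begin{equation}\label{diffuse}
\mathbb E\sum_{y_1,\dots,y_k\in\X\ \text{distinct}}F(y_1,\dots,y_k)\le(\Lambda m)^k\int_{\Omega_T^k}F .
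\end{equation}
Independent sites with densities at most $\Lambda$ are diffuse. So are jittered grids, which have one independent uniform site in each of $m$ parts of equal volume; here $\Lambda=1$. In a random Latin hypercube, $k$ given sites have joint density at most $(m^k(m-k)!/m!)^{d+1}\le e^{k(d+1)}$, so it is diffuse too.

By \eqref{diffuse}, a set $B$ contains $k$ or more sites with probability at most $(\Lambda m|B|)^k/k!$. A union bound over boxes with corners in $m^{-1}\mathbb Z^{d+1}$ shows that, with high probability,
\begin{equation}\label{boxes}
\#(\X\cap B)\lesssim m|B|+\ell\qquad\text{for every axis-parallel box }B .
\end{equation}

\section{Domain decomposition and polynomial approximation}\label{s3}
This section is valid for all $d\ge1$, $1\le p\le\infty$, $s>d/p$ and $\theta>1/2$.

\subsection{Cells and slabs}
A \emph{cell of shape} $(v,h)$ is the product of a dyadic cube in $\Omega$ of volume $v$ and a dyadic interval in $(0,1)$ of length $h$. A \emph{slab} is a set $\Omega\times I$ with $I$ dyadic. Let $P_v$ and $Q_h$ be the $L^2$-orthogonal projections, in $x$ and in $t$, onto piecewise polynomials of coordinate degree less than $r$ on these cubes and intervals. Projections with index greater than $1$ are zero. The \emph{blocks} of $f$ are
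\[
f_{v,h}=D_{v,h}f,\qquad D_{v,h}=(P_v-P_{2^dv})(Q_h-Q_{2h}).
\]
Whitney's theorem, applied in $x$ and then to vector-valued functions of $t$, gives
\begin{equation}\label{jackson}
\|f_{v,h}\|_{L^2L^p}\lesssim v^\alpha h^\theta\|f\|_\B,\qquad \|f-Q_hf\|_{L^2L^p}\lesssim h^\theta\|f\|_\B .
\end{equation}

For a piecewise polynomial $\varphi$ of shape $(v,h)$, let $\varphi^\sharp$ be the step function equal to $\sup|\varphi|$ on each cell. It is bounded by a constant times the cell average of $|\varphi|$. Averaging is a contraction in every mixed Lebesgue norm, so $\varphi$ and $\varphi^\sharp$ have equivalent mixed Lebesgue norms. For the same reason the $D_{v,h}$ are uniformly bounded in these norms. In particular,
\begin{equation}\label{nik}
\|\varphi\|_{L^2L^q}\lesssim v^{1/q-1/p}\|\varphi\|_{L^2L^p}\quad(q\ge p),\qquad
\|\varphi\|_\infty\lesssim v^{-1/p}h^{-1/2}\|\varphi\|_{L^2L^p}.
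\end{equation}
Hence $f=\sum f_{v,h}$ converges absolutely and uniformly for $f\in\B$.

For dyadic $\tau$, $1\le q\le2$ and a measure $\nu$, define the slab norm
\[
\|\varphi\|_{q,\tau,\nu}=\tau^{1/2-1/q}\Big(\sum_{|I|=\tau}\|\varphi\|^2_{L^q(\Omega\times I,\nu)}\Big)^{1/2}.
\]
For $\tau=1$ this is the norm of $L^q(\nu)$. Let $\mu$ be Lebesgue measure. H\"older's inequality and the identity $D_{v,\tau}=D_{v,\tau}Q_\tau$ give
\begin{equation}\label{slab1}
\|D_{v,\tau}\varphi\|_{L^2L^q}\lesssim\|Q_\tau\varphi\|_{L^2L^q}\lesssim\|\varphi\|_{q,\tau,\mu}\le\|\varphi\|_{L^2L^q}.
\end{equation}
Since $q\le2$, we also have
\begin{equation}\label{slab2}
\|\varphi\|_{q,\tau,\nu}\le(h/\tau)^{1/q-1/2}\|\varphi\|_{q,h,\nu}\qquad(\tau\le h).
\end{equation}

\subsection{Least squares at independent sites}
Let $\mu_m$ be the empirical probability measure of $m$ independent uniform sites. From now on $\nu=\mu+\mu_m$ and $\|\varphi\|^*=\|\varphi\|_{L^2(\mu_m)}$. Fix a small $\eps>0$ and put $M=m^{1-\eps}$. We write $A\lessapprox B$ if $A\le C_\eps m^{C\eps}B$ with $C$ independent of $\eps$. The next two lemmas are of a known type and are proved in the appendix.

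\begin{lemma}\label{count}
There is a constant $C_0$ such that the following holds with high probability. Let $vh\ge1/m$ and $1/m\le\tau\le h$. If $A$ is a union of $n$ cells of shape $(v,h)$ and $B$ is a union of $j$ slabs of length $\tau$, then
\[
m\mu_m(A\cap B)\le C_0\big(m|A\cap B|+(n+j)\ell\big).
\]
Moreover, every cell $A$ satisfies $\mu_m(A)\lesssim|A|+\ell/m$.
\end{lemma}

For dyadic $I$ with $|I|\ge1/M$, let $\mathcal P_I$ be the span of the piecewise polynomials on $\Omega\times I$ of all shapes $(v,h)$ with $h\le|I|$ and $vh\ge1/M$.

\begin{lemma}\label{ls}
With high probability, for every such $I$ there is a linear map $\LS_I$ into $\mathcal P_I$ that uses only the values at the sites in $\Omega\times I$, reproduces $\mathcal P_I$, and satisfies
\[
\|\LS_I\varphi\|_{L^q(\Omega\times I,\mu)}\lessapprox\|\varphi\|_{L^q(\Omega\times I,\mu_m)},\qquad1\le q\le2 .
\]
\end{lemma}

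In all upper bounds we work on the event where both lemmas hold. A slab of length $\tau\ge1/m$ then has $\nu$-measure $O(\ell\tau)$, so H\"older's inequality gives
\begin{equation}\label{slab3}
\|\varphi\|_{q,\tau,\mu_m}\lessapprox\|\varphi\|^*,\qquad\|\varphi\|_{q,\tau,\nu}\lessapprox\|\varphi\|_{L^2(\nu)} .
\end{equation}

\begin{lemma}\label{tail}
Let $1\le q\le\min\{p,2\}$ and $1/m\le\tau\le1$. A piecewise polynomial $\varphi$ of shape $(v,h)$ with $h\le\tau$ satisfies
\begin{equation}\label{oneblock}
\|\varphi\|_{q,\tau,\nu}\lessapprox\Theta\,\|\varphi\|_{L^2L^p},\qquad
\Theta=\begin{cases}\max\{1,(mvh)^{-1/p}\},&h\ge1/m,\\ v^{-1/p}(mh)^{-1/2},&h<1/m.\end{cases}
\end{equation}
Consequently, if $\|f_{v,h}\|_{L^2L^p}\lesssim v^\alpha h^\theta$ for all shapes, then
\begin{equation}\label{tailsum}
\sum_{h\le\tau,\ vh<1/M}\|f_{v,h}\|_{q,\tau,\nu}\lessapprox m^{-\min\{\alpha,\theta\}} .
\end{equation}
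\end{lemma}

\begin{proof}
For dyadic $J$ of length $h$, let $c_J=\|\varphi^\sharp(\cdot,t)\|_{L^p(\Omega)}$ with $t\in J$. Then $\sum_Jhc_J^2\asymp\|\varphi\|^2_{L^2L^p}$.

Let $h\ge1/m$. Lemma~\ref{count} gives $\|\varphi\|_{L^p(\Omega\times J,\nu)}\lessapprox\Theta h^{1/p}c_J$. Since $\nu(\Omega\times J)\lesssim\ell h$, it follows that $\|\varphi\|_{L^q(\Omega\times J,\nu)}\lessapprox\Theta h^{1/q}c_J$. For $|I|=\tau$ we have
\[
\tau^{1/2-1/q}\Big(\sum_{J\subset I}hc_J^q\Big)^{1/q}\le\Big(\sum_{J\subset I}hc_J^2\Big)^{1/2},
\]
which proves \eqref{oneblock}. If $h<1/m$, then $\nu(\Omega\times J)\lesssim\ell/m$ and $|\varphi|\le v^{-1/p}c_J$ on $\Omega\times J$. Thus $\|\varphi\|^2_{L^2(\nu)}\lessapprox m^{-1}v^{-2/p}\sum_Jc_J^2$, and \eqref{slab3} applies.

For \eqref{tailsum}, fix $h\ge1/m$. Because $\alpha>1/p$, the sum over $v$ is $\lessapprox(mh)^{-\alpha}h^\theta\le m^{-\min\{\alpha,\theta\}}$. There are $O(\ell)$ such $h$. The terms with $h<1/m$ sum to $\lessapprox m^{-1/2}\sum v^{\alpha-1/p}h^{\theta-1/2}\lesssim m^{-\theta}$.
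\end{proof}

These lemmas give the full exponent $\rho^*$ in a norm with the same integrability in space and time.

\begin{proposition}\label{unmixed}
Let $1/q=\max\{1/2,\ 1/p-\lambda\}$ and $\LS=\LS_{(0,1)}$. If $\|f\|_\B\le1$, then
\[
\|f-\LS f\|_{L^q(\Omega_T)}\lessapprox m^{-\rho^*},\qquad\|\LS f\|_{L^2(\Omega_T)}\lessapprox\|f\|^* .
\]
\end{proposition}

\begin{proof}
The second bound is Lemma~\ref{ls}. Let $\tilde f$ be the sum of the blocks with $vh<1/M$. Then $f-\LS f=\tilde f-\LS\tilde f$, so it suffices to show $\|\tilde f\|_{L^q(\nu)}\lessapprox m^{-\rho^*}$. If $p\ge2$, this is \eqref{tailsum} with $\tau=1$. If $p<2$, then $q\ge p$, and \eqref{nik} gives $\|f_{v,h}\|_{L^2L^q}\lesssim v^{b+1/q}h^\theta$. We apply \eqref{tailsum} with $(b+1/q,\,q)$ in place of $(\alpha,p)$ and note that $b+1/q\ge\alpha-\lambda=\rho^*$.
\end{proof}

\subsection{Interpolation at diffuse sites}
The lower bounds need local Lagrange functions. Random sites can be very close together, so these functions are bounded only on average. Fix a smooth $\chi:\mathbb R^{d+1}\to[0,1]$ supported in the open unit ball, with $\chi(0)=1$. We write $y=(x_y,t_y)$.

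\begin{lemma}\label{lagr}
Let $\X$ be diffuse, and let $0<v,h\le1$ with $vh=1/m$. There are smooth functions $\Psi_y$ and numbers $W_y\ge1$, $y\in\X$, with the following properties. The function $\Psi_y$ equals $1$ at $y$, vanishes at the other sites, and is supported in $\{|x-x_y|<v^{1/d},\ |t-t_y|<h\}$. It satisfies
\[
v^{|\beta|/d}h^j\,|\partial_x^\beta\partial_t^j\Psi_y|\lesssim W_y\qquad(|\beta|,j\le r).
\]
For each $0<a<d+1$ there is a function $w\ge0$ with $\int w\lesssim1/m$ such that, for all measurable $F\ge0$,
\[
\mathbb E\sum_yW_y^a\lesssim m,\qquad
\mathbb E\sum_{y\ne y'}F(y,y')W_y^a\lesssim m^2\iint F(y,y')\big(1+w(y'-y)\big)\,dy\,dy' .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(x,t)=(v^{-1/d}x,\,t/h)$. Put
\[
\Psi_y(z)=\chi(\Gamma(z-y))\prod_{y'}\Big(1-\frac{\Gamma(z-y)\cdot\Gamma(y'-y)}{|\Gamma(y'-y)|^2}\Big),\qquad
W_y=\prod_{y'}\frac{d+3}{|\Gamma(y'-y)|},
\]
where both products run over the sites $y'\ne y$ with $|\Gamma(y'-y)|<1$. In the variable $\Gamma(z-y)$, the norm $\sum_{|\beta|\le2r}\|\partial^\beta\,\cdot\,\|_\infty/\beta!$ on the unit ball is submultiplicative. The factor belonging to $y'$ has norm at most $(d+3)/|\Gamma(y'-y)|$. This gives the derivative bounds.

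Let $w(z)=((d+3)/|\Gamma z|)^a-1$ for $|\Gamma z|<1$, and $w(z)=0$ otherwise. Then $\int w\lesssim vh=1/m$, because $a<d+1$, and $W_y^a=\prod_{y'\ne y}(1+w(y'-y))$. Expand this product and apply \eqref{diffuse}. The terms involving $k$ further sites contribute a factor at most $(\Lambda m\int w)^k/k!$, and these factors have a bounded sum.
\end{proof}

\section{Optimal recovery}\label{s4}
\subsection{Optimal recovery of $f$}
Here $X=L^2H^{-1}$. We first record the benchmark, whose proof is classical \cite{DTU}.

\begin{proposition}\label{bench}
If the sites occupy $\tilde m$ distinct positions and $\hat m$ distinct times, then $R(\F,\X)_X\gtrsim\tilde m^{-\alpha}+\hat m^{-\theta}$. The optimal error $R_m^*(\F)_X$ has exponent $\rho^*$.
\end{proposition}

\begin{proof}
Divide $\Omega$ into at least $2\tilde m$, and $O(\tilde m)$, equal cubes. Put a nonnegative bump of height $1$ in each open cube that contains no position. The sum vanishes on $\X$, has integral $\gtrsim1$, and has $\B$-norm $O(\tilde m^\alpha)$. Testing against a fixed smooth cutoff shows that its $X$-norm is $\gtrsim1$. The same construction in $t$ gives $\hat m^{-\theta}$.

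For the upper bound replace $P_v$ and $Q_h$ by local Lagrange interpolation. Then \eqref{jackson} still holds, because $s>d/p$ and $\theta>1/2$. The blocks with $vh\ge1/n$ use $O(n\log n)$ nodes. If $f\in\F$ vanishes at these nodes, the remaining blocks give $\|f\|_{L^2L^p}\lesssim n^{-\rho^*}\log n$.
\end{proof}

\begin{theorem}\label{main}
Let $\F$ be as in \eqref{classes} and $\rho$ as in \eqref{rho}.
\begin{enumerate}
\item[(i)] Let $\X$ consist of $m$ independent uniform sites, and let $\eps>0$. With high probability, every $f\in\B$ satisfies
\[
\|f\|_X\lesssim\|f\|_{L^2L^{\min\{p,2\}}}\le C_\eps m^\eps\big(\|f\|^*+m^{-\rho}\|f\|_\B\big).
\]
\item[(ii)] If $\X$ is diffuse, then with high probability $R(\F,\X)_X\gtrsim m^{-\rho}(\log m)^{-4}$.
\end{enumerate}
In particular, for independent uniform sites $R(\F,\X)_X$ has exponent $\rho$.
\end{theorem}

\begin{proof}
If $\lambda\ge\kappa$, then (i) is Proposition~\ref{unmixed} with $q=2$, and (ii) follows from Proposition~\ref{bench}. So assume $\lambda<\kappa$. Then $p<2$, the exponent $q$ of Proposition~\ref{unmixed} is given by $1/q=1/p-\lambda$, and
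\begin{equation}\label{rel}
\rho^*=b+\tfrac1q,\qquad\theta+\kappa-\alpha=\theta-\tfrac12-b>0,\qquad0\le\omega\le\lambda<\kappa<\alpha .
\end{equation}
It follows that $0<\rho<\theta$. If $\lambda=0$, then $\rho=\alpha\theta/(\theta+\kappa)<\alpha$. Hence $\rho<\rho^*$ in both cases. Define
\[
\tau_*=m^{-\rho/\theta},\qquad E(\tau)=m^{-\alpha}\tau^{-\kappa}(m\tau)^\omega .
\]
The function $E$ is decreasing, and formula \eqref{rho} says exactly that
\begin{equation}\label{balance}
E(\tau_*)=\tau_*^\theta=m^{-\rho}.
\end{equation}

\medskip\noindent\textbf{Proof of the upper bound.}
Take $\eps$ so small that $\tau_*\ge1/M$, and let $\|f\|_\B\le1$. Put
\[
\Phi(\tau)=\|f\|_{p,\tau,\mu},\qquad\mathcal E=\|f\|^*+m^{-\rho},\qquad\gamma=(\rho^*-\rho)/\theta>0 .
\]
We shall prove that for dyadic $\tau\in[\tau_*,1]$,
\begin{equation}\label{rec}
\Phi(\tau)\lessapprox\mathcal E+\max_{m^\gamma\tau<h\le1}\Phi(h),
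\end{equation}
where an empty maximum is zero. At most $\lceil1/\gamma\rceil$ applications of \eqref{rec} give $\Phi(\tau)\lessapprox\mathcal E$. For the smallest dyadic $\tau\ge\tau_*$, \eqref{jackson} and \eqref{slab1} then give $\|f\|_{L^2L^p}\lesssim\Phi(\tau)+\tau^\theta\lessapprox\mathcal E$. This is (i) after renaming $\eps$.

To prove \eqref{rec}, let $\tilde f$ be the sum of the blocks with $v\min\{h,\tau\}<1/M$. On each slab $\Omega\times I$ of length $\tau$ the other blocks lie in $\mathcal P_I$, so $f=\LS_If+\tilde f-\LS_I\tilde f$ there. Lemma~\ref{ls} and \eqref{slab3} give
\[
\Phi(\tau)\lessapprox\|f\|^*+\sum_{v\min\{h,\tau\}<1/M}\|f_{v,h}\|_{p,\tau,\nu}.
\]
Let $K=mvh$ be the expected number of sites in a cell, and $N=m\tau$ the expected number in a slab. We split the sum into three parts.

\smallskip\noindent\textbf{Case 1: $h\le\tau$.} By \eqref{tailsum} these blocks contribute $\lessapprox m^{-\rho^*}$.

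\smallskip\noindent\textbf{Case 2: $h>\tau$ and $K<1$.} By \eqref{slab2}, \eqref{oneblock} and \eqref{rel},
\[
\|f_{v,h}\|_{p,\tau,\nu}\lessapprox(h/\tau)^\kappa K^{-1/p}v^\alpha h^\theta
=m^{-\alpha}\tau^{-\kappa}K^bh^{\theta+\kappa-\alpha}\le K^bE(\tau).
\]
The sum over $v$ is geometric and there are $O(\ell)$ values of $h$. So these blocks contribute $\lessapprox m^{-\rho}$.

\smallskip\noindent\textbf{Case 3: $h>\tau$ and $K\ge1$.} There are $O(\ell^2)$ such blocks. We claim that each of them, $\varphi=f_{v,h}$, satisfies
\begin{equation}\label{key}
\|\varphi\|_{p,\tau,\nu}\lessapprox\mathcal E+\|\varphi\|_{L^2L^p}.
\end{equation}
This yields \eqref{rec}. Indeed, if $h>m^\gamma\tau$, then $\|\varphi\|_{L^2L^p}\lesssim\Phi(h)$ by \eqref{slab1}. Otherwise $v<1/(M\tau)$ gives
\[
\|\varphi\|_{L^2L^p}\lesssim(M\tau)^{-\alpha}\tau^\theta m^{\gamma\theta}\lessapprox m^{-\rho^*+\gamma\theta}=m^{-\rho}.
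\]

By \eqref{slab1}, we need to prove \eqref{key} only for the measure $\mu_m$. Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1=D_{v,h}\LS f$ and $\varphi_2=D_{v,h}(f-\LS f)$. Then
\[
|\varphi|\le|\varphi_1|+\varphi_*,\qquad\varphi_*=\min\{\varphi^\sharp,\varphi_2^\sharp\}.
\]
Since $K\ge1$, Lemma~\ref{count}, \eqref{slab3} and Proposition~\ref{unmixed} give $\|\varphi_1\|_{p,\tau,\mu_m}\lessapprox\|\varphi_1\|_{L^2(\mu)}\lessapprox\|f\|^*$. The step function $\varphi_*$ is $O(1)$ by \eqref{nik}, and its values below $m^{-\rho}$ contribute $\lessapprox m^{-\rho}$. It therefore suffices to bound $\|a1_A\|_{p,\tau,\mu_m}$ for each of the $O(\ell)$ remaining dyadic level sets $A=\{a\le\varphi_*<2a\}$.

For dyadic $J$ of length $h$, let $n_J$ be the number of cells of $A$ in $\Omega\times J$. We have two bounds on these numbers. Smoothness gives $\|a1_A\|_{L^2L^p}\lesssim v^\alpha h^\theta$, so by \eqref{rel}
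\begin{equation}\label{c1}
a\Big(\sum_Jn_J^{2/p}\Big)^{1/2}\lesssim v^bh^{\theta-1/2}\le m^{-b}K^b .
\end{equation}
Proposition~\ref{unmixed} gives $\|a1_A\|_{L^q(\mu)}\lessapprox m^{-\rho^*}$. As $q\le2$ and $\rho^*=b+1/q$, this yields
\begin{equation}\label{c2}
a\Big(\sum_Jn_J^{2/q}\Big)^{1/2}\le a\Big(\sum_Jn_J\Big)^{1/q}\lessapprox m^{-b}K^{-1/q}.
\end{equation}

For dyadic $I$ of length $\tau$, let $k_I$ be the number of sites in $A\cap(\Omega\times I)$. Then
\[
\|a1_A\|_{p,\tau,\mu_m}=\tau^{-\kappa}m^{-1/p}\,a\Big(\sum_Ik_I^{2/p}\Big)^{1/2}.
\]
Call $I$ \emph{crowded} if $k_I>2C_0m|A\cap(\Omega\times I)|$. The intervals that are not crowded contribute $\lesssim\|a1_A\|_{p,\tau,\mu}\lesssim\|\varphi\|_{L^2L^p}$.

By Lemma~\ref{count}, any $j$ crowded intervals in $J$ satisfy $\sum k_I\le2C_0(n_J+j)\ell$. So the $j$-th largest of their counts is $O(\ell(n_J/j+1))$. Every $k_I$ is $O(\ell N)$. A crowded interval has $k_I\ge1$, so $J$ contains $O(\ell Kn_J)$ of them. Since $2/p=1+2\kappa>1$, we obtain
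\begin{equation}\label{crowd}
\sum_{I\subset J\ \text{crowded}}k_I^{2/p}\lessapprox\sum_{j\ge1}\min\{N,n_J/j\}^{2/p}+Kn_J
\lesssim n_J\min\{N,n_J\}^{2\kappa}+Kn_J .
\end{equation}
The first term on the right is at most $n_J^{2/p}$, and also at most $N^{2\lambda}n_J^{2/q}$. The second is at most $(Kn_J)^{2/q}$. We sum over $J$ and use \eqref{c1} and \eqref{c2}:
\[
a\Big(\sum_{I\ \text{crowded}}k_I^{2/p}\Big)^{1/2}\lessapprox m^{-b}\Big(\min\{K^b,\ K^{-1/q}N^\lambda\}+1\Big).
\]
For every $K$ the minimum is at most $N^{\lambda b/(b+1/q)}$. This equals $N^\omega$, because $b+1/q=\theta$ when $\lambda>0$. Hence the crowded intervals contribute $\lessapprox\tau^{-\kappa}m^{-\alpha}N^\omega=E(\tau)\le m^{-\rho}$. This proves \eqref{key}, and with it (i).

\medskip\noindent\textbf{Proof of the lower bound.}
We use the value of $K$ at which the last minimum is largest. Let
\[
\tau=\tau_*,\qquad N=m\tau,\qquad K=N^{\lambda/\theta},\qquad\sigma=K\tau,\qquad\eta=(K/m)^{1/d}.
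\]
Here $N$ is a positive power of $m$. By \eqref{rho} and \eqref{rel}, the inequality $\sigma\le1$ is equivalent to $\lambda(\theta-1/2)\le\alpha\theta$, which holds. Put $v=\sigma$ if $\lambda>0$ and $v=1/m$ if $\lambda=0$, and let $h=1/(mv)$. In both cases
\[
1/m\le v\le\sigma,\qquad Kh\le1,\qquad v^{-\alpha}h^{-\theta}=(m/K)^\alpha .
\]
For $\lambda>0$ the last identity reads $m^\theta\sigma^{-\lambda}=m^\alpha(KN)^{-\lambda}=(m/K)^\alpha$. Since $K^b=N^\omega$, \eqref{balance} now gives
\begin{equation}\label{three}
\tau^{1/2-\theta}=(m/K)^\alpha\sigma^{1/p}=v^{-\alpha}h^{-\theta}\sigma^{1/p}.
\end{equation}

Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ne0$, $|\psi|\le1$ and $\int\psi=0$. With the functions $\Psi_y$ of Lemma~\ref{lagr}, define
\[
f_1(x,t)=\psi(t/\tau),\qquad
f_2(x,t)=\sum_{y\in\X}f_1(y)\,\chi\Big(\frac{x-x_y}{\eta},0\Big),\qquad
f_3=\sum_{y\in\X}(f_1-f_2)(y)\,\Psi_y .
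\]
Thus $f_1$ is a short pulse and $f_2$ is stationary. The function $f=f_1-f_2-f_3$ vanishes on $\X$. We show that the three terms of \eqref{three} bound the $\B$-norms of $f_1,f_2,f_3$ up to logarithms. We assume \eqref{boxes} throughout.

By \eqref{scale}, $\|f_1\|_\B\lesssim\tau^{1/2-\theta}$. The function $f_2$ consists of $O(N)$ bumps. They overlap $O(\ell)$ times, because $m\eta^d\tau=\sigma\le1$. So $\eta^{|\beta|}\|\partial_x^\beta f_2\|_{L^p(\Omega)}\lesssim\ell\sigma^{1/p}$ for $|\beta|\le r$, and $\|f_2\|_\B\lesssim\ell(m/K)^\alpha\sigma^{1/p}$.

To estimate $f_3$, call an ordered pair $(y,y')$ of distinct sites a \emph{link} if $t_{y'}<\tau$ and $|x_y-x_{y'}|<\eta$. Let $Z_y$ be the number of links with first entry $y$. Then
\[
|(f_1-f_2)(y)|\le Z_y\lesssim\ell .
\]
Lemma~\ref{lagr} applies with $a=2$, since $d\ge2$. It gives $\mathbb E\sum_yZ_yW_y^2\lesssim m^2(\tau\eta^d+\tau/m)\lesssim m\sigma$. By Markov's inequality, with high probability
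\begin{equation}\label{mom}
\sum_{y:\,Z_y>0}W_y^2\le\ell m\sigma .
\end{equation}

We also need these sites to be spread out in time. Consider the links with $t_y\in[(i-1)h,(i+2)h]$, for one of the $O(m)$ relevant integers $i$. We have $m^2h\tau\eta^d=\sigma/v\ge1$. By \eqref{diffuse} with $2k$ sites, there are $k$ pairwise disjoint links of this kind with probability at most $(C\sigma/v)^k/k!$. So with high probability, for every $i$, a maximal disjoint family has $O(\ell\sigma/v)$ members. Each site belongs to $O(\ell)$ such links, by \eqref{boxes} and the bounds $\sigma\le1$ and $Kh\le1$. Every such link meets the maximal family. Hence, for every $t$,
\[
\#\X_t\lesssim\ell^2\sigma/v,\qquad\text{where }\ \X_t=\{y\in\X:\ |t_y-t|<h,\ Z_y>0\}.
\]

The supports of the $\Psi_y$ overlap $O(\ell)$ times. For $|\beta|,j\le r$, H\"older's inequality therefore gives
\[
v^{|\beta|/d}h^j\|\partial_x^\beta\partial_t^jf_3(\cdot,t)\|_{L^p(\Omega)}
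\lesssim\ell^2\Big(v\sum_{y\in\X_t}W_y^p\Big)^{1/p}
\lesssim\ell^3\sigma^\kappa\Big(v\sum_{y\in\X_t}W_y^2\Big)^{1/2}.
\]
By \eqref{mom} and $vh=1/m$, the right side has $L^2(0,1)$-norm $O(\ell^4\sigma^{1/p})$. With \eqref{scale} and \eqref{three} we conclude that
\[
\|f\|_\B\lesssim\ell^4\tau^{1/2-\theta},\qquad
\|f_3\|_{L^2L^p}\lesssim\ell^4\tau^{1/2-\theta}v^\alpha h^\theta\le\ell^4\tau^{1/2}m^{\rho-\rho^*}=o(\tau^{1/2}).
\]

Finally take $\zeta\in C_c^\infty(\Omega)$ with $\int\zeta=1$, and integrate $f$ against $\zeta f_1$. The term $f_1$ gives a positive constant times $\tau$. The term $f_2$ gives zero, because $\int\psi=0$. The term $f_3$ gives $o(\tau)$. Since $\|\zeta f_1\|_{L^2H_0^1}\asymp\tau^{1/2}$, we get $\|f\|_X\gtrsim\tau^{1/2}$. Thus $\|f\|_X/\|f\|_\B\gtrsim\ell^{-4}\tau^\theta=\ell^{-4}m^{-\rho}$, and (ii) follows from \eqref{null}.
\end{proof}

Spreading the sites evenly by a deterministic rule does not remove the loss, if their positions in $\Omega$ stay apart.

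\begin{theorem}\label{sep}
Let $p<2$ and $0<\eta\le1$. If $\X$ consists of $m$ sites with $|x_y-x_{y'}|\ge\eta$ for $y\ne y'$, and with arbitrary times, then
\[
R(\F,\X)_X\gtrsim\big(\eta^{db}m^{-1/p}\big)^{\theta/(\theta+\kappa)} .
\]
For $\eta\gtrsim m^{-1/d}$ the right side is $\gtrsim m^{-\alpha\theta/(\theta+\kappa)}$, and $\alpha\theta/(\theta+\kappa)<\rho^*$ whenever $\lambda<\kappa$.
\end{theorem}

\begin{proof}
Define $\tau\le1$ by $\tau^{\theta+\kappa}=\eta^{db}m^{-1/p}$. Some open interval of length $\tau$ in $(0,1)$ contains the times of at most $2m\tau$ sites. Translate $f_1$ to this interval, and form $f_2$ with radius $\eta/2$. The bumps are disjoint, and $f_1-f_2$ vanishes on $\X$. By \eqref{scale}, $\|f_2\|_\B\lesssim\eta^{-s}(m\tau\eta^d)^{1/p}=\tau^{1/2-\theta}$. The test function $\zeta f_1$ again gives the ratio $\tau^\theta$.
\end{proof}

\subsection{Optimal recovery of $g$}
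For boundary data both integrability exponents equal $2$. A loss can still occur, because the error norm contains derivatives. Put $\bar\alpha=(\bar s-1/2)/(d-1)>1/2$ and
\[
\bar\rho^{\,*}=\min\Big\{\frac{\bar s-1}{d-1},\ \bar\theta-\frac14\Big\},\qquad
\bar\rho=\min\{\bar\alpha,\bar\theta\}\cdot\min\Big\{1-\frac1{2\bar s-1},\ 1-\frac1{4\bar\theta}\Big\}.
\]

\begin{theorem}\label{bdry}
Let $\G$ be as in \eqref{classes} and $X=H^{1/2,1/4}(\Sigma)$. Then $R_m^*(\G)_X$ has exponent $\bar\rho^{\,*}$. If $\mathcal Y$ consists of $m$ independent uniform sites on each of the $2d$ faces of $\Sigma$, then $R(\G,\mathcal Y)_X$ has exponent $\bar\rho$. We have $\bar\rho<\bar\rho^{\,*}$ if and only if $\bar\theta$ lies strictly between $\bar\alpha$ and $(d-1)\bar\alpha/2$.
\end{theorem}

\begin{proof}
Write $c=\min\{\bar\alpha,\bar\theta\}$. By the trace theorem, $\G$ is bounded in $B^{\bar\theta}_{2,\infty}(0,1;B^{\bar s-1/2}_{2,\infty})$ on each face. So Section~\ref{s3} applies on a face, with $(d-1,2,\bar\alpha,\bar\theta)$ in place of $(d,p,\alpha,\theta)$.

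\medskip\noindent\textbf{Proof of the upper bounds.}
Since $\bar s>1$, the class $\G$ is bounded in $L^2(0,1;H^{1/2+\eps_0}(\partial\Omega))$ for some $\eps_0>0$. By interpolation, replacing $H^{1/2}(\partial\Omega)$ by $H^{1/2-\eps}(\partial\Omega)$ changes exponents by $O(\eps)$. The norm of the latter space is equivalent to the sum of the norms on the faces. So we may work on one face.

Suppose $g\in\G$ vanishes at the sparse grid nodes from the proof of Proposition~\ref{bench}. By the inverse inequalities, its block of shape $(v,h)$ has norm $\lesssim(v^{-1/(2d-2)}+h^{-1/4})v^{\bar\alpha}h^{\bar\theta}$ in $L^2H^{1/2-\eps}\cap H^{1/4}L^2$. Summing over $vh<1/n$ gives the exponent $\bar\rho^{\,*}$.

Suppose instead that $g\in\G$ vanishes on $\mathcal Y$. Proposition~\ref{unmixed} gives $\|g\|_{L^2}\lessapprox m^{-c}$. Interpolation with the smoothness bound gives
\[
\|g\|_{L^2H^{1/2-\eps}}\lesssim\|g\|_{L^2}^{1-1/(2\bar s-1)},\qquad
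\|g\|_{H^{1/4}L^2}\lesssim\|g\|_{L^2}^{1-1/(4\bar\theta)},
\]
which yields the exponent $\bar\rho$.

\medskip\noindent\textbf{Proof of the lower bounds.}
We use functions supported inside the face $\{x_d=0\}$. Multiplying by a cutoff in $x_d$ of width $v^{1/(d-1)}$ extends them to $\Omega_T$. This shows that \eqref{scale} holds for the trace norm, with the parameters of the face. Bumps in $x$ alone, or in $t$ alone times a fixed spatial cutoff, as in Proposition~\ref{bench}, show that any $O(m)$ sites have error
\begin{equation}\label{univ}
\gtrsim m^{-(\bar s-1)/(d-1)}+m^{-(\bar\theta-1/4)} .
\end{equation}
This settles $R^*_m(\G)_X$. For random sites choose
\[
\begin{array}{llll}
(v,h)=(1/m,1),&\ \xi=t,&\ \tau=m^{-c/\bar\theta},&\quad\text{if }\bar\alpha\le\bar\theta,\\[1mm]
(v,h)=(1,1/m),&\ \xi=x_1,&\ \tau=m^{-c/(\bar s-1/2)},&\quad\text{if }\bar\alpha>\bar\theta .
\end{array}
\]
Let $\zeta\ne0$ be a fixed smooth function with compact support in the open space-time face. Put
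\[
g_1=\sin(\xi/\tau),\qquad g_2=\sum_yg_1(y)\Psi_y,\qquad g=\zeta\,(g_1-g_2),
\]
where $y$ runs over the sites on this face. Then $g$ vanishes on $\mathcal Y$.

Lemma~\ref{lagr} with $a=2-\eps$ gives $\sum W_y^2\le(\sum W_y^a)^{2/a}\lessapprox m$ with high probability. The supports of the $\Psi_y$ overlap $O(\ell)$ times. So the derivatives of $g_2$, scaled as in \eqref{scale}, are $\lessapprox1$ in $L^2$. Hence $g$ has trace norm $\lessapprox m^c$.

The variable $\xi$ has scale $1$ for $g_2$. Integration by parts in $\xi$ gives $|\int\zeta^2g_1g_2|\lessapprox\tau$, so $\int g\,\zeta g_1\gtrsim1$ for small $\eps$ and large $m$. By the Fourier transform, the norm of $\zeta g_1$ in the dual of $X$ is $O(\tau^{1/4})$ in the first case and $O(\tau^{1/2})$ in the second. The recovery exponent is therefore at most $c(1-1/(4\bar\theta))$ in the first case and $c(1-1/(2\bar s-1))$ in the second. In each case the other term in the definition of $\bar\rho$ is one of the exponents in \eqref{univ}.

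It remains to compare $\bar\rho$ with $\bar\rho^{\,*}$. They agree if $\bar\alpha=\bar\theta$. If $\bar\alpha<\bar\theta$, then $\bar\alpha(1-1/(4\bar\theta))<\bar\theta-1/4$. So there is a loss exactly when $4\bar\theta<2\bar s-1$, that is, when $\bar\theta<(d-1)\bar\alpha/2$. If $\bar\alpha>\bar\theta$, the same reasoning gives a loss exactly when $\bar\theta>(d-1)\bar\alpha/2$.
\end{proof}

\subsection{Optimal recovery of $u$}
\begin{theorem}\label{sol}
Let the model classes be as in \eqref{classes}. Sample $f$, the restriction of $g$ to each face, and $u_0$ at $m$ independent uniform sites each. The recovery error of $\U$ in $V$ has exponent $\min\{\rho,\bar\rho,\check s/d\}$. With the same numbers of optimally placed sites it has exponent $\min\{\rho^*,\bar\rho^{\,*},\check s/d\}$.
\end{theorem}

\begin{proof}
By \eqref{null}, \eqref{stab} and its reverse, the error is equivalent to the sum of the errors for the three data classes. For $\M$ the exponent is $\check s/d$ for both kinds of sites (compare \cite{KS}). The lower bound comes from bumps as in Proposition~\ref{bench}. The upper bound is Proposition~\ref{unmixed} for time-independent functions, with $p=2$ and $\alpha=\theta=\check s/d$. Now apply Proposition~\ref{bench} and Theorems~\ref{main} and~\ref{bdry}.
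\end{proof}

\subsection{Concluding remarks on recovery rates}
By Proposition~\ref{bench}, the exponent of tensor grids for $\F$ is at most $\alpha\theta/(\alpha+\theta)$. For $\lambda<\kappa$ we have the strict ordering
\[
\frac{\alpha\theta}{\alpha+\theta}<\rho<\min\{\alpha,\theta\}.
\]
The first inequality is equivalent to $b\lambda<\alpha(b+1/2)$. It also holds, trivially, when $\rho=\rho^*$. Theorem~\ref{sep} shows what any optimal design must do when $\lambda<\kappa$: it must contain sites whose positions are closer than $m^{-1/d}$ by a power of $m$. Sparse grids meet this requirement by returning to the same position at many times.

\section{Discrete loss under control}\label{s5}
The error estimate in \cite{MK} bounds $\|u-\tilde u\|_V$ by a discrete loss plus a recovery rate times a smoothness norm of the trial function $\tilde u$. We now identify the best such rate for random interior sites. To isolate the interior term, let $\tilde u\in V$ satisfy the boundary and initial conditions exactly, and assume $\tilde u_t-\Delta\tilde u\in\B$. The usual interior PINN loss is $\mathcal L(\tilde u)=\|f-\tilde u_t+\Delta\tilde u\|^*$.

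\begin{theorem}\label{loss}
Let $\X$ consist of $m$ independent uniform sites, and let $\eps>0$. With high probability, for all $f\in\F$ and all such $\tilde u$,
\[
\|u-\tilde u\|_V\le C_\eps m^\eps\Big(\mathcal L(\tilde u)+m^{-\rho}\big(1+\|\tilde u_t-\Delta\tilde u\|_\B\big)\Big).
\]
Conversely, let $\X$ be diffuse. With high probability the following holds. Let $\mathcal L'$ be any loss that vanishes when the residual vanishes on $\X$, and let $\mathcal R$ be a number such that
\[
\|u-\tilde u\|_V\le\mathcal L'(\tilde u)+\mathcal R\,\big(1+\|\tilde u_t-\Delta\tilde u\|_\B\big)
\]
for $g=0$, $u_0=0$, all $f\in\F$ and all such $\tilde u$. Then $\mathcal R\gtrsim m^{-\rho}(\log m)^{-4}$.
\end{theorem}

\begin{proof}
For the first part apply \eqref{stab} to $u-\tilde u$ and Theorem~\ref{main}(i) to the residual. For the second take $\tilde u=0$, and let $f\in\F$ vanish on $\X$. Then $\mathcal L'(0)=0$, so $\mathcal R\ge\|u\|_V\gtrsim\|f\|_{L^2H^{-1}}$. Theorem~\ref{main}(ii) and \eqref{null} finish the proof.
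\end{proof}

\section{Conclusion}\label{s6}
For the model classes \eqref{classes}, we found the exact recovery exponents of independent uniform sites for the source, the boundary data and the solution of the heat equation. For the source, these sites always improve on tensor grids. When $p<2$ and $\theta>s/d-1/p+1/2$ they still miss the optimal exponent, and no change of the loss function can close the gap. The exact logarithmic factors remain open. So do the exponents for time integrability other than $2$, and for deterministic low-discrepancy sets whose positions are not separated.

\appendix
\section{Probabilistic estimates}
\begin{proof}[Proof of Lemma~\ref{count}]
This is the union bound used for edge counts in sparse random graphs, as in \cite{FKS}. A fixed set $G$ contains $k$ or more sites with probability at most $(em|G|/k)^k$, which is at most $e^{-k}$ if $k\ge e^2m|G|$. Take $G=A\cap B$ and $k=\lceil e^2m|G|+2(n+j)\ell\rceil$. There are $O(\ell^3)$ triples $(v,h,\tau)$, and at most $m^{n+j}$ pairs $(A,B)$ for each triple. Summing over $n,j\ge1$ gives a failure probability $O(\ell^3m^{-2})$.

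For a cell of volume at least $1/m$, the last assertion is the case $n=j=1$ and $\tau=h$. A smaller cell lies in a cell of volume between $1/m$ and $2^d/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ls}]
For dyadic $h\in[1/M,|I|]$, let $v(h)$ be the smallest cube volume with $v(h)h\ge1/M$. The orthogonal projection of $L^2(\Omega\times I)$ onto $\mathcal P_I$ is
\[
\Pi=P_{v(|I|)}Q_{|I|}+\sum_{1/M\le h<|I|}P_{v(h)}(Q_h-Q_{2h}).
\]
It is a signed sum of $O(\ell)$ projections $P_vQ_h$ with $vh\ge1/M$. The kernel of $P_vQ_h$ is $O(1/(vh))$ and vanishes unless both arguments lie in the same cell. On the event of Lemma~\ref{count}, the symmetric kernel $k$ of $\Pi$ therefore satisfies
\[
|k(z,z')|\lesssim\ell M,\qquad\int|k(z,z')|\,d\nu(z')\lesssim\ell .
\]
Put $T\varphi=\int k(\cdot,z)\varphi(z)\,d\mu_m(z)$. By Schur's test, $T:L^q(\mu_m)\to L^q(\mu)$ and $\Pi:L^q(\mu)\to L^q(\mu_m)$ have norm $O(\ell)$. So the Gram operator $G=T|_{\mathcal P_I}$ has norm $O(\ell^2)$ in $L^q(\mu)$.

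As in \cite{CDL}, we control $G$ in $L^2$ by the matrix Chernoff inequality \cite{Tropp}. It states that if $G$ is a sum of independent positive semidefinite operators of norm at most $B$ on an $n$-dimensional space, and $\mathbb EG=\mathrm{Id}$, then
\[
\mathbb P(\|G-\mathrm{Id}\|>\delta)\le2n\exp(-\delta^2/(3B)),\qquad0<\delta\le1 .
\]
Here $n\lesssim\ell M$ and $B\lesssim\ell M/m=\ell m^{-\eps}$. Taking $\delta=m^{-\eps/3}$, we find that with high probability $\|G-\mathrm{Id}\|_{L^2\to L^2}\le m^{-\eps/3}$ for all of the $O(M)$ intervals $I$.

The kernel bound gives $\|\varphi\|_{L^q}\le\|\varphi\|_{L^2}\le m\|\varphi\|_{L^q}$ on $\mathcal P_I$ for large $m$. Hence
\[
\|(\mathrm{Id}-G)^j\|_{L^q\to L^q}\le\min\{(C\ell^2)^j,\ m^{1-j\eps/3}\}.
\]
We use the first bound for $j\le3/\eps$ and the second for larger $j$. The Neumann series gives $\|G^{-1}\|_{L^q\to L^q}\le\ell^{C/\eps}\lessapprox1$. The map $\LS_I=G^{-1}T$ has the required properties.
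\end{proof}

\end{document}
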